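# When the Margin Perceptron Is an SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Collobert and Bengio (2004) showed that the Margin Perceptron, trained without weight decay, reaches a fraction $1/(2+R^2\lambda)$ of the maximal margin, where $\lambda$ is the learning rate and $R$ the radius of the data. We show that this loss is the product of two factors with different causes, and we remove them in turn without changing the update rule. We first replace the factor 2 by a quantity between 1 and 2 which depends on the training set. For log-concave inputs, it tends to 1 once the number of examples exceeds the dimension by logarithmic factors. We then consider the remaining factor $1+R^2\lambda/2$. In fixed dimension, when the inputs have a density which meets the class boundary, we prove that stochastic gradient descent reaches a fraction tending to 1 of the maximal margin, for every constant learning rate. The bound on the number of updates improves by the same factor $2+R^2\lambda$.

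## 1. Introduction

The Margin Perceptron (Duda & Hart, 1973) is stochastic gradient descent on the criterion of the Support Vector Machine (SVM), with the weight decay left out. By Theorem 2 of Collobert and Bengio (2004), it finds almost half of the maximal margin when its learning rate is small. To our knowledge, this is still the best published margin guarantee for this algorithm (see for instance Nachum & Yehudayoff, 2019).

Known ways to go beyond one half modify the algorithm. One can always select the worst example (Krauth & Mézard, 1987), or change the update or its condition (Gentile, 2001; Li & Long, 2002; Panagiotakopoulos & Tsampouka, 2011). One can also use a vanishing weight decay (Molitor et al., 2021) or a batch solver (Karmarkar et al., 2026). These methods apply to all separable data, with complexity bounds which grow with the required accuracy. Gradient descent on the Cross-Entropy criterion also maximizes the margin, in the limit of infinite training time (Soudry et al., 2018; Nacson et al., 2019). Our aim is to show that the unmodified Margin Perceptron, which stops in finite time, already finds the SVM solution on large natural classes of data.

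Section 2 sets the framework. In Section 3 we sharpen the bound of Collobert and Bengio in a form which applies to every separable training set, and we give examples showing that the gain has to depend on the data. Sections 4 and 5 treat random presentation orders and random training sets. Our main result, Theorem 4, comes in Section 6: the whole factor $2+R^2\lambda$ is replaced by $1+o(1)$, however large $\lambda$ is.

## 2. Framework and Notation

We are given a training set $(x_l,y_l)_{l=1\dots L}$ in $\mathbb R^n\times\{-1,1\}$, with $n\ge2$ and $\|x_l\|\le R$, and we write $z_l=y_lx_l$. As in the theorem we improve, the bias is zero and the classes are separable. The SVM solution $u$ is the shortest vector with $u\cdot z_l\ge1$ for all $l$, and its margin is $\rho_{\max}=2/\|u\|$. An example is *violated* by $w$ if $w\cdot z_l\le1$.

**Algorithm 1** Margin Perceptron

```
w ← 0
while some example is violated do
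    present an example l
    if w · z_l ≤ 1 then w ← w + λ z_l
end while
```

In *cyclic order*, the examples $1,\dots,L$ are presented repeatedly. In *random order*, each one is drawn uniformly and independently, so that the next update is uniform among the violated examples. Let $w^t$ be the weights after $t$ updates, $T$ the total number of updates, and $\rho=2/\|w^T\|\le\rho_{\max}$ the final margin. We set

$$\kappa=1+R^2\lambda/2,\qquad B=\kappa\|u\|.$$

No update increases the distance to $\kappa u$, a type of argument which goes back to Motzkin and Schoenberg (1954):

$$\|w^{t+1}-\kappa u\|^2-\|w^t-\kappa u\|^2\le2\lambda(1-\kappa)+\lambda^2R^2=0. \tag{1}$$

Hence $\|w^t\|\le2B$. As in Novikoff (1962), we also have $\lambda t\le u\cdot w^t$, so

$$T\le\frac{4}{\lambda\,\rho\,\rho_{\max}}\le\frac{2\kappa\|u\|^2}{\lambda}. \tag{2}$$

This recovers, for any order, the bound of Collobert and Bengio:

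$$\rho\ge\frac{\rho_{\max}}{2\kappa}=\frac{\rho_{\max}}{2+R^2\lambda}. \tag{3}$$

Our first goal is to prove $\|w^T\|\le(1+\delta)B$ for a small $\delta$, that is

$$\rho\ge\frac{2}{1+\delta}\cdot\frac{\rho_{\max}}{2+R^2\lambda}. \tag{4}$$

The value $\delta=1$ is always valid. By (2), any gain on $\rho$ is also a gain on the bound for $T$.

Given a unit vector $e$ with $e\cdot z_l>0$ for all $l$, we decompose $w=se+p$ with $p\perp e$. The coordinate $s$ starts from zero and increases. An update on $z_l$ therefore satisfies

$$\|p^{t+1}\|^2-\|p^t\|^2\le2\lambda\,(p^t\cdot z_l+\kappa-1),\qquad p^t\cdot z_l\le w^t\cdot z_l\le1. \tag{5}$$

In particular, it raises $\|p\|^2$ by at most $2\lambda\kappa$. Until Section 6, we take $e=u/\|u\|$.

## 3. A Note on the Factor Two

To end near $2\kappa u$, the weights have to travel around $\kappa u$, far from the axis $e$.

**Lemma 1** *If $\|p^t\|\le D$ whenever $s^t\le B$, then $\|w^T\|\le B+D+\lambda R$.*

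*Proof.* This is clear if $s^T\le B$. Otherwise, the last iterate with $s^t\le B$ has $s^t>B-\lambda R$, so it lies within $D+\lambda R$ of $\kappa u$. By (1), so does $w^T$. ∎

Far from the axis, some examples are badly misclassified, and they pull the weights back. Indeed, let $\tau>0$, $s\le B$, $\|p\|\ge\tau B$ and $q=p/\|p\|$. Since $s\le\|p\|/\tau$, we have

$$w\cdot z_l\le\frac{\|p\|}{\tau}\,(e+\tau q)\cdot z_l\quad\forall l. \tag{6}$$

Let us cut the sequence of presentations into consecutive blocks of length $k$. Assume that for each unit vector $q\perp e$, every block contains an example with

$$(e+\tau q)\cdot z_l\le-3k/\|u\|. \tag{7}$$

Consider a block which starts with $s\le B$ and $\|p\|\ge\tau B$. By (6) and (7), one of its examples initially has $w\cdot z_l\le-3k\kappa$. Each update changes this product by at most $\lambda R^2\le2\kappa$, so it is still at most $-k\kappa$ when the example is presented. By (5), this update lowers $\|p\|^2$ by at least $2\lambda(k-1)\kappa$, which pays for all other updates of the block. Such a block thus does not increase $\|p\|$.

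Any block moves $w$ by at most $k\lambda R$. By induction, $\|p\|\le\tau B+k\lambda R$ at the start of each block, as long as $s\le B$. Lemma 1 then applies with $D=\tau B+(2k-1)\lambda R$. Moreover, (7) forces $3k\le\tau R\|u\|$, hence $k\lambda R\le2\tau B/3$ and $D+\lambda R\le3\tau B$.

Condition (7) can be read from the set of separating hyper-planes. Let $\theta$ be the largest angle between $u$ and a non-zero $w$ with $w\cdot z_l\ge0$ for all $l$, and suppose $\theta<\pi/2$. For $\tau'>\tan\theta$, the vector $e+\tau'q$ misclassifies an example. Passing to the limit, some $l$ satisfies $(e+\tan\theta\,q)\cdot z_l\le0$. With $\tau=4L\tan\theta$, we get

$$(e+\tau q)\cdot z_l\le(1-4L)\,e\cdot z_l\le-3L/\|u\|,$$

which is (7) with the epochs as blocks. We have proved:

**Theorem 1** *For every separable training set and every $\lambda>0$, the Margin Perceptron in cyclic order satisfies (4) with*

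$$\delta=\min(1,\ 12L\tan\theta),$$

*where $\delta=1$ if $\theta\ge\pi/2$. More generally, in any order satisfying (7), it satisfies (4) with $\delta=\min(1,3\tau)$.*

This bound is never worse than (3), and doubles it when $L\theta$ is small. Two planar examples, both in cyclic order, show its limits.

First, *the factor $\kappa$ is needed*, even when $L\theta\to0$. Let $M=4+\lambda$ and $0<\gamma\le1/M$. Take the vector $(\frac12,\frac12)$, followed by more than $M^2/\lambda$ copies of $(1/M,0)$, and then by $(\gamma,-1)$ and $(\gamma,1)$. Here $u=(1/\gamma,0)$, $R^2=1+\gamma^2$ and $\tan\theta=\gamma$. From the end of the first epoch on, $s>M$ and $|p|\le1+\lambda$, so the first vector is used only once. Thus $p\in\lambda/2+\lambda\mathbb Z$, and stopping requires $\gamma s>1+\lambda/2$. This gives $\rho<\rho_{\max}/(1+\lambda/2)$, which matches Theorem 1 as $\gamma\to0$.

Second, *a small $\theta$ alone is not enough*. Take the vectors $(1,\cot(j\pi/J))$ for $j=1,\dots,J-1$, each repeated enough times to end up satisfied. Then $u=(1,0)$ and $\theta=\pi/J$. As $\lambda\to0$, the first epoch projects $w$ on successive lines through $u$, each turned by $\pi/J$ from the previous one. It ends with $s\to1+\cos^J(\pi/J)$, which tends to 2 as $J\to\infty$. The constant $1/2$ thus cannot be raised for all training sets at once.

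## 4. Extension to Random Order

In random order, all misclassified examples contribute to the pull towards the axis. We use the following standard drift bound (see Hajek, 1982).

**Lemma 2** *Let $X_t$ be an adapted process with $X_0=0$ and steps of size at most $b$. Let $\sigma\le N$ be a stopping time, and let $D,g,x>0$. Suppose the conditional mean of $X_{t+1}-X_t$ is at most $-g$ whenever $t<\sigma$ and $X_t\ge D$. Then*

$$P\Big(\max_{t\le\sigma}X_t\ge D+b+x\Big)\le N\exp(-2gx/b^2).$$

*Proof.* By Hoeffding's lemma, $\exp(2gX_t/b^2)$ is a supermartingale during each excursion above $D$, stopped at $\sigma$. An excursion starts below $D+b$, so it reaches $D+b+x$ with probability at most $\exp(-2gx/b^2)$. There are at most $N$ starting times. ∎

With $|a|_+=\max(0,a)$, define

$$\eta=\eta(\tau)=\min_{q\perp e,\ \|q\|=1}\ \frac1L\sum_{l=1}^L\big|-(e+\tau q)\cdot z_l\big|_+. \tag{8}$$

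This is the least value of the original Perceptron criterion after tilting the SVM by $\tau$. Assume $\eta\ge\rho_{\max}$, that is $\eta B\ge2\kappa$.

Let $X_t=\|p^t\|$, and suppose $s^t\le B$ and $X_t\ge\tau B$. There are at most $L$ violated examples, and they include all misclassified ones. By (6), the mean of $w^t\cdot z_l$ over them is at most $1-\eta X_t/\tau$. Using (5), and conditionally on the past,

$$E[X_{t+1}-X_t]\le\frac{E[X_{t+1}^2-X_t^2]}{2X_t}\le\frac{\lambda(\kappa-\eta X_t/\tau)}{X_t}\le-\frac{\lambda\eta}{2\tau}.$$

We apply Lemma 2 until $s$ exceeds $B$ or training stops, with $b=\lambda R$, $D=x=\tau B$, and $N$ given by (2). Writing $v=\kappa/(\lambda R^2)\ge1/2$, the failure probability is at most

$$2R^2\|u\|^2\,v\exp(-\eta\|u\|v)\le R^2\|u\|^2\exp(-\eta\|u\|/2),$$

because $\eta\|u\|\ge2$. Outside this event, Lemma 1 gives $\|w^T\|\le B+2\tau B+2\lambda R$. Finally, $2/\|u\|\le\eta\le\tau R$ implies $\lambda R\le2\kappa/R\le\tau B$. We obtain:

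**Theorem 2** *Consider any separable training set, any $\lambda>0$, and any $\tau>0$ with $\eta(\tau)\ge\rho_{\max}$. In random order, (4) holds with $\delta=\min(1,4\tau)$, with probability at least*

$$1-(2R/\rho_{\max})^2\exp\big(-\eta(\tau)/\rho_{\max}\big).$$

Thus, for a given $\eta$, it is on small-margin problems that the factor 2 disappears. Theorems 1 and 2 do not involve the dimension. They apply to $\Phi$-machines as well, taking for $\mathbb R^n$ the span of the features $\Phi(x_l)$.

## 5. Extension to Random Training Sets

We now draw the examples independently. Suppose first that they are bounded, and that their distribution has a *unique separator* $e_0$. By this we mean that $e_0\cdot z>0$ almost surely, while $P(v\cdot z<0)>0$ for every other unit vector $v$.

On the unit sphere, the continuous function $v\mapsto E|-v\cdot z|_+$ then vanishes only at $e_0$. Its empirical version is $R$-Lipschitz, so it almost surely converges uniformly, and it vanishes at $e$. Hence $e\to e_0$, and $\liminf\eta(\tau)>0$ for each $\tau>0$. Since $\eta(\tau)>0$ forces $\rho_{\max}<2\tau R$, we also have $\rho_{\max}\to0$. The probability in Theorem 2 therefore tends to 1.

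For explicit rates, let $x$ be isotropic and log-concave, with $y=\operatorname{sign}(e_0\cdot x)$ and $R=\max_l\|x_l\|$. We use three known facts, where $c$ and the $C_i$ denote absolute constants and $v,v'$ unit vectors.

- For $0\le a\le1$, we have $ca\le P(|v\cdot x|\le a)\le2a$ (Lovász & Vempala, 2007).
- The signs of $v\cdot x$ and $v'\cdot x$ differ with probability at least $c$ times the angle between $v$ and $v'$ (Balcan & Long, 2013).
- Take $m\le L$ independent points. With probability at least $1-L^{-3}$, every Boolean combination of four half-spaces with mass at least $C_0n\log L/m$ receives at least half of its expected number of points. This follows from the relative deviation bound in Vapnik (1998).

Let $\Delta=n\log L/L$, and consider $C_2\Delta\le\tau\le1$ with $C_2$ large. No example lies inside the SVM margin, or in the region where $e$ and $e_0$ disagree. Hence $\rho_{\max}$ and the angle between $e$ and $e_0$ are both at most $C_1\Delta$, with $C_1\ge1$. The angle between $e+\tau q$ and $e_0$ is then at least $\tau/2$. By the first two facts, the set

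$$A_q=\{x:\ y\,(e+\tau q)\cdot x\le-c\tau/8\}$$

has mass at least $c\tau/4$. The third fact gives $\eta\ge c^2\tau^2/64$.

For random order, take $\tau=C\sqrt{n/L}\,\log L$ with $C$ large. If $\tau>1$, we fall back on (3). Otherwise $\eta\ge8C_1\Delta\log L$, and by Markov's inequality $R^2\le nL^2\le L^3$ with probability at least $1-1/L$. The failure bound of Theorem 2 increases with $\rho_{\max}$ on $(0,\eta/2]$. It is therefore at most $(2R/\Delta)^2L^{-8}\le1/L$.

For cyclic order, take $\tau=Cn\log L/\sqrt L$, again assumed at most 1, and $k=\lceil4C_0n\log L/(c\tau)\rceil\le L$. We apply the third fact to each of the $L$ cyclic windows of length $k$. Every block then meets every $A_q$. For $C$ large we have $c\tau/8\ge3kC_1\Delta/2\ge3k/\|u\|$, so (7) holds. Altogether:

**Theorem 3** *The following statements hold for any learning rate.*

*(a) For a bounded distribution with a unique separator and any fixed $\delta>0$, the bound (4) holds in random order with probability tending to 1 as $L\to\infty$.*

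*(b) For isotropic log-concave inputs labeled by a hyper-plane through the origin, (4) holds with probability at least $1-3/L$, with $\delta=O(\sqrt{n/L}\,\log L)$ in random order and $\delta=O(n\log L/\sqrt L)$ in cyclic order.*

When $R^2\lambda$ is small, the guaranteed fraction of the maximal margin thus rises from about $1/2$ to about 1, also in high dimension.

## 6. A Justification of Large Learning Rates

In the first example of Section 3, the factor $\kappa$ came from a resonance: $p$ was confined to a lattice which missed the solution. We now show that generic data have no such resonance. The steps of $p$ may be large, but $s$ grows so slowly that $p$ lands on a solution almost as soon as one exists.

We fix $n\ge2$ and $\lambda>0$, and use random order. In this section $e$ is the true normal, and $y=\operatorname{sign}(e\cdot x)$. We make the following assumption.

**(D)** The inputs are independent, with a bounded density $f$ supported in the ball of radius $R$. The function $f$ is continuous at almost every point of the hyper-plane $e^\perp$, and its integral over $e^\perp$ is positive.

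**Rescaling.** Write $z_l=(h_l/L)\,e+\xi_l$ and $w=La\,e+p$, with $\xi_l,p\in e^\perp$. Example $l$ is violated when its slack

$$\psi_l(a,p)=ah_l+p\cdot\xi_l-1$$

is non-positive. The update adds $\lambda\xi_l$ to $p$, but only $\lambda h_l/L^2$ to $a$.

Let $\nu$ be the measure on $e^\perp$ with density $f(\xi)+f(-\xi)$. By dominated convergence, the intensity of the points $(h_l,\xi_l)$ converges in $L^1$ to $dh\otimes\nu$ on each bounded range of heights $h$. On such a range, the points therefore converge in total variation to a Poisson process $\Pi$ with this intensity. Knight (2001) uses limits of this kind for linear programming estimators.

We can thus choose $H_L\to\infty$ and couple the training sets with a single $\Pi$, so that with probability tending to 1 they have the same points of height at most $H_L$. We work on this event. When $a$ is bounded away from zero and $p$ is bounded, no higher point is violated for large $L$.

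**The limit problem.** Consider the linear program

$$\text{minimize } a\quad\text{subject to}\quad\psi_l(a,p)\ge0\ \text{ for all points of }\Pi. \tag{9}$$

The point $(1/h_{\min},0)$ is feasible, where $h_{\min}$ is the smallest height. Since $\nu$ is symmetric and has a density, the origin almost surely lies in the interior of the convex hull of finitely many $\xi_l$. Their constraints keep $a$ away from zero, and they bound $p$ when $a$ is bounded. A minimizer $(a^\star,p^\star)$ thus exists, with $a^\star>0$. As the heights tend to infinity, only finitely many constraints matter near it.

Finitely many points of $\Pi$ have a joint density. Hence, almost surely, at most $n$ constraints are tight together, and any $n-1$ of the $\xi_l$ are linearly independent. The Karush-Kuhn-Tucker conditions then show that the tight constraints form a set $S$ of size exactly $n$, with multipliers $\alpha_l>0$ such that

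$$\sum_{l\in S}\alpha_l\xi_l=0,\qquad\sum_{l\in S}\alpha_l\,\psi_l(a,p)=a-a^\star\quad\forall(a,p). \tag{10}$$

Applying (10) to $u$, and comparing $u$ with $(L/h_{\min})e$, we get

$$La^\star\le e\cdot u\le\|u\|\le L/h_{\min}. \tag{11}$$

We now fix $\Pi$. Constants may depend on it, but not on $L$ or on the rest of the training set. Take a small $\varepsilon>0$ and set $a_j=(1+j\varepsilon)a^\star$. Suppose that $a\le a_3$ and that the slacks in $S$ are non-negative. By (10), we have $a\ge a^\star$ and these slacks are $O(\varepsilon)$. Since $(\xi_l)_{l\in S}$ spans $e^\perp$,

$$\|p-p^\star\|\le C\varepsilon, \tag{12}$$

with $C$ independent of $\varepsilon$. For small $\varepsilon$, all slacks outside $S$ are then positive.

**A path to a solution.** We claim that for every $K$ there are $J,M\ge1$ with the following property, for large $L$. From any state with $a_1\le a\le a_2$ and $\|p\|\le K$, training stops within $J$ updates with probability at least $M^{-J}$.

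Let $G$ be the open ball in $e^\perp$ with center $(1+\varepsilon)p^\star$ and radius $\varepsilon/(2R)$. For $a_1\le a\le a_3$ and $\hat p\in G$, all slacks are at least $\varepsilon/2$. Those in $S$ are at most $C'\varepsilon$, with $C'$ independent of $\varepsilon$.

Number $S$ as $1,\dots,n$. For integers $r_l$, (10) gives

$$\sum_{l\le n}r_l\xi_l=\sum_{l<n}(r_l-r_n\alpha_l/\alpha_n)\,\xi_l.$$

The numbers $-\alpha_l/\alpha_n$ are the coordinates of $\xi_n$ in the basis $\xi_1,\dots,\xi_{n-1}$. Almost surely, for every choice of $n$ points of $\Pi$, these coordinates and 1 are rationally independent. By Kronecker's theorem, the vectors $(r_n\alpha_l/\alpha_n)_{l<n}$ are then dense modulo 1, even when $r_n$ is restricted to arbitrarily large values. We can thus approximate any vector of $e^\perp$ by such a sum. The other $r_l$ are positive for large $r_n$, because $\alpha_l>0$.

By compactness, there is then a $J$ such that each $p$ with $\|p\|\le K$ admits $r\in\mathbb N^n$ with

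$$|r|=\sum_lr_l\le J,\qquad\hat p=p+\lambda\sum_lr_l\xi_l\in G.$$

It remains to order these updates so that each example is violated when it is used. During them, $a$ grows by $O(L^{-2})$ and stays below $a_3$. Let $r$ now count the updates still to be made, and let $p$ be the current point. There are three cases.

1. All $r_l$ are positive. We may then use any violated example of $S$. If there is none, training has stopped, by the remark after (12).
2. Some $r_l$ vanishes, but $r\ne0$. Linear independence gives $\|\sum_lr_l\xi_l\|^2\ge c'|r|^2$ for a constant $c'>0$. If $\varepsilon<\lambda c'/C'$, then
$$\sum_lr_l\,\psi_l(a,p)=\sum_lr_l\,\psi_l(a,\hat p)-\lambda\Big\|\sum_lr_l\xi_l\Big\|^2\le C'\varepsilon|r|-\lambda c'|r|^2<0.$$
Some example with $r_l>0$ is therefore violated, and we use it.
3. We have $r=0$. Then $p\in G$, and training has stopped.

Along this path $\|p\|\le K+J\lambda R$, so at most a constant number $M$ of examples are violated. The algorithm follows the path with probability at least $M^{-J}$, which proves the claim.

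**Returning to the axis.** We next show that $p$ keeps coming back to a bounded set. There are $c_0,c_1>0$, depending only on $f$ and $R$, with the following property. For $1\le h_0\le L$, with probability $1-O(1/h_0)$ over the training set,

$$\#\{l:h_l\le h,\ q\cdot\xi_l\le-c_0\}\ \ge\ c_1\,\#\{l:h_l\le2Rh/c_0\} \tag{13}$$

for all $h\ge h_0$ and all unit vectors $q\in e^\perp$.

To see this, choose $c_0$ by compactness so that $\nu(q\cdot\xi\le-2c_0)>0$ for all $q$. Take a finite $(c_0/R)$-net of directions $q'$. The counts $\#\{h_l\le h\}$ and $\#\{h_l\le h,\ q'\cdot\xi_l\le-2c_0\}$ are binomial, with means of exact order $\min(h,L)$. By Chebyshev's inequality, each is within a factor 2 of its mean, except with probability $O(1/\min(h,L))$. We sum over $h=2^jh_0$, up to the first value above $RL$, after which the counts are constant. Monotonicity in $h$ then gives (13).

Assume (13), and write $X_t=\|p^t\|$. Suppose $a^t\le a_2$ and $X_t\ge K$, where $K\ge\max(1/R,\ h_0a_2/c_0)$. Set $h=c_0X_t/a^t$ and $q=p^t/X_t$. Every violated example is counted on the right of (13). Every example counted on the left is violated, and has $p^t\cdot\xi_l\le-c_0X_t$. Taking also $K\ge2\kappa/(c_0c_1)$, we obtain from (5), conditionally on the past,

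$$E[X_{t+1}^2-X_t^2]\le2\lambda(\kappa-c_0c_1X_t)\le-2gX_t,\qquad g=\lambda c_0c_1/2. \tag{14}$$

In particular, $E[X_{t+1}-X_t]\le-g$.

**Stopping in time.** Let $t_1$ be the first time with $a^t\ge a_1$, and $t_2$ the first time with $a^t>a_2$. Each is replaced by $T$ if it does not occur. By (2) and (11), $T=O(L^2)$. Lemma 2 then gives $\max_{t\le t_2}X_t\le\sqrt L$ with probability $1-o(1)$.

We now condition on the past at time $t_1$. Let $N_K$ count the times $t_1\le t<t_2$ with $X_t<K$. By the claim above, $P(N_K>iJ)\le(1-M^{-J})^i$, so $E[N_K]\le JM^J$. At these times $X_t^2$ grows by at most $2\lambda\kappa$, and at all others (14) applies. Summing gives

$$2g\,E\sum_{t_1\le t<t_2}X_t\,\mathbf 1\{X_t\ge K\}\le X_{t_1}^2+2\lambda\kappa JM^J.$$

Between $t_1$ and $t_2$, a violated example has $h_l\le(1+RX_t)/a^\star$, and its update raises $a$ by $\lambda h_l/L^2$. Hence

$$E[a^{t_2}-a^{t_1}]=O\big((1+X_{t_1}^2)/L^2\big),$$

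which is $O(1/L)$ when $X_{t_1}\le\sqrt L$. Since $a^{t_1}\le a_1+\lambda R/L$, Markov's inequality shows that $a$ exceeds $a_2$ with probability $o(1)$. So with probability $1-o(1)$, using (11),

$$\|w^T\|\le La_2+\sqrt L\le(1+2\varepsilon+o(1))\,\|u\|.$$

On this event, both $w^T$ and $u$ satisfy $a^\star\le a\le a_3$ and (12). Their decision boundaries are the graphs $e\cdot x=-p\cdot x/(La)$ over $e^\perp$. On the support of $f$, these graphs are within $O(\varepsilon/L)$ of each other. As $f$ is bounded, the two classifiers disagree on a set of mass $O(\varepsilon/L)$, with a constant independent of $\varepsilon$.

These bounds hold for almost every $\Pi$ and all small enough $\varepsilon$. We integrate the failure probabilities over $\Pi$ by dominated convergence, and then let $h_0\to\infty$. Together with (2), this proves our main result.

**Theorem 4** *Assume (D), and fix the dimension $n\ge2$ and any learning rate $\lambda>0$. As $L\to\infty$, the Margin Perceptron in random order satisfies, in probability,*

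$$\frac{\rho}{\rho_{\max}}\to1,\qquad T\le(1+o(1))\,\frac{4}{\lambda\,\rho_{\max}^2}.$$

*Moreover, the mass of the inputs on which it disagrees with the SVM is $o(1/L)$, in probability.*

Both bounds of Collobert and Bengio thus improve by the full factor $2+R^2\lambda$, and the limit 1 is the best possible. The agreement with the SVM is finer than the scale $1/L$ at which the training set locates the boundary.

The role of the learning rate also changes. According to (3), faster training is paid for with a smaller margin. Under (D), a larger $\lambda$ lowers the bound on $T$ at no asymptotic cost in margin. For $\lambda>1/R^2$, this bound is even below the $4R^2/\rho_{\max}^2$ updates which Novikoff's theorem allows for merely separating the classes.

## 7. Conclusion

We have split the gap between the Margin Perceptron and the SVM into a geometric factor 2 and an arithmetic factor $1+R^2\lambda/2$. The first disappears when the data determine the direction of the separator. In fixed dimension, the second disappears too when the inputs have a density on the boundary. Some condition on the data is unavoidable, as the examples of Section 3 show.

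Theorem 4 gives no rate, and its proof needs a zero bias and examples drawn with replacement. We do not know whether it holds in cyclic order, nor how fast the dimension may grow with $L$.
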